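\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rT}{\mathscr{T}}
\newcommand{\rL}{\mathscr{L}}
\newcommand{\iT}{\operatorname{int}\rT}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\HCV}{H_{\mathrm{CV}}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

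\title[Optimal lockdown: feedback and singularities]{The lockdown planning problem at every discount rate: optimal feedback and a sharp threshold for singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Calvia, Gozzi, Lippi and Zanco obtained optimality conditions for the lockdown problem of Alvarez, Argente and Lippi when the discount rate is large. They left open the existence and uniqueness of optimal strategies and the differentiability of the value function. We remove the restriction on the discount rate, find the sharp modulus of continuity of the value function, and prove that optimal strategies exist, are locally Lipschitz in time, and are exactly those generated by one feedback map. We then show that differentiability and uniqueness can fail. With constant mortality, they hold at all interior states and for all economic parameters if and only if the basic reproduction number is at most $1/2$.
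\end{abstract}

\maketitle

\noindent AMS 2020: 49K15, 49L20, 49L25, 49N60, 92D30.

\tableofcontents

\section{Introduction}
A planner who imposes a lockdown gives up output in order to save lives. A standard formalization of this choice is due to Alvarez, Argente and Lippi~\cite{AAL}, who let the lockdown act on the transmission rate of an SIR model. New infections are proportional to the product of two state variables, so the problem is not convex. It is therefore not clear whether first-order conditions identify the best policy, whether that policy is unique, or whether it depends continuously on the state of the epidemic.

Calvia, Gozzi, Lippi and Zanco~\cite{CGLZ} analysed the model by Dynamic Programming. They proved that the value function $V$ is the unique constrained viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, and a bilateral supersolution. For large discount rates they also proved that $V$ is Lipschitz, that optimality is equivalent to an identity for its derivative along the trajectory, and that an optimal strategy must minimize the Hamiltonian at all semidifferentials of $V$ \cite[Theorem~4.8]{CGLZ}. Their hypothesis requires the discount rate to exceed twice the transmission rate, whereas in applications it is much smaller. They list as open the differentiability of $V$, and the existence, uniqueness, continuity and feedback form of optimal strategies.

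This paper extends their optimality theorem to every discount rate, makes the Hamiltonian condition necessary and sufficient, and answers these questions.

\subsection{Technical issues and related contributions}
There are three obstacles. First, Gronwall's lemma lets nearby trajectories separate faster than costs are discounted. We use instead the fact that the number of infected is integrable in time, uniformly over strategies. Second, the mortality rate is only Lipschitz, so the usual semiconcavity theory \cite[Chapter~7]{CS} does not apply. We work with Dini derivatives, in the spirit of \cite[Section~III.2]{BCD}, and construct supergradients along optimal trajectories. Third, excluding singularities for arbitrarily large costs calls for a second-order estimate that does not involve those costs. We obtain it from an explicit supersolution of a Riccati equation. The link between Riccati equations and shocks is classical, see Caroff and Frankowska~\cite{CF}. So are the convexity argument for existence \cite[Chapter~III]{FR} and the link between differentiability and uniqueness \cite[Chapter~7]{CS}. Lipschitz continuity of optimal controls is known in other settings, see for instance Hager~\cite{Hager}.

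Among epidemic models, the closest verification result that we know is that of Federico, Ferrari and Torrente~\cite{FFT} for vaccination in an SIRS model. It rests on semiconcavity, and the closed-loop equation is solved for almost every initial state under further assumptions. Hynd, Ikpe and Pendleton~\cite{HIP} prove local semiconcavity for an eradication time problem, and Freddi, Goreac, Li and Xu~\cite{FGLX} give a verification argument under a capacity constraint.

Initial states with several optimal strategies are often named after Skiba~\cite{Skiba}. Caulkins et al.~\cite{Caulkins} found them numerically in a richer lockdown model with limited hospital capacity. Cianfanelli et al.~\cite{Cianfanelli} observed numerically a jump from suppression to mitigation in a finite horizon variant of~\cite{AAL}. We know of no earlier proof that such states exist in the model of~\cite{CGLZ}. The mechanism found here does not need hospital congestion.

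\subsection{Overview of the main results}
Let $\beta$, $\gamma$ and $\phi(i)$ be the rates of transmission, recovery and mortality. Let $\rho$ be the effective discount rate, and $R_0=\beta/(\gamma+\phi(0))$ the basic reproduction number.
\begin{itemize}
\item The value function is always locally Lipschitz away from the disease-free states. It is globally Lipschitz if and only if $\rho>\beta-\gamma-\phi(0)$. Below this threshold its best H\"older exponent is $\rho/(\beta-\gamma-\phi(0))$ (Theorem~\ref{th:modulus}).
\item For every $\rho>0$, optimal strategies exist and are locally Lipschitz in time. The necessary condition of~\cite{CGLZ} is also sufficient, and is equivalent to a feedback law (Theorem~\ref{th:optimal}). No hypothesis is added to the standing ones of~\cite{CGLZ}.
\item For $\phi\in C^{1,1}$, the optimal strategy is unique exactly where $V$ is differentiable, hence almost everywhere (Proposition~\ref{prop:unique}). For small $\rho$ it is not unique everywhere, provided that $\phi$ is constant and $R_0>1/2$, or that $R_0$ is large (Theorem~\ref{th:sing}). In these cases $V$ is not a bilateral subsolution and no optimal feedback is continuous. The number $1/2$ is sharp (Theorem~\ref{th:smooth}).
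\end{itemize}

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:V}, \ref{sec:opt} and~\ref{sec:diff} treat the three items above in turn, and Section~\ref{sec:concl} says what remains open.

\section{The optimal control problem}\label{sec:model}
We use the formulation of \cite[Section~2]{CGLZ}. The state $X=(S,I)$ consists of the fractions of susceptible and infected people. It lies in
\[
\rT=\{(s,i)\colon s,i\ge0,\ s+i\le1\}.
\]
A strategy is an element of the set $\rL$ of measurable maps $L\colon[0,\infty)\to[0,\bar L]$, and strategies that agree almost everywhere are identified. The state solves $X'_t=\bb(X_t,L_t)$, $X_0=x=(s,i)$, where
\[
\bb(x,l)=\bigl(-\beta(1-\theta l)^2si,\ \beta(1-\theta l)^2si-\gamma i-i\phi(i)\bigr).
\]
The cost and the value function are
\begin{gather*}
J(L,x)=\int_0^\infty\de^{-\rho t}f(X_t,L_t)\ud t,\qquad V(x)=\inf_{L\in\rL}J(L,x),\\
f(x,l)=w(s+i)l+\Bigl(\frac wr+\chi\Bigr)i\phi(i),\qquad\rho=r+\nu.
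\end{gather*}
Here $\beta,\gamma>0$, $\theta\in(0,1)$ and $\bar L\in(0,1]$. We call $w,\chi,r,\nu>0$ the \emph{economic parameters}. They are the output per head, the extra cost of a death, the interest rate and the arrival rate of a vaccine and cure. The standing assumption is that of~\cite{CGLZ}.

\begin{assumption}\label{as:phi}
The map $\phi\colon[0,1]\to(0,\gamma]$ is Lipschitz, with constant $M_\phi$.
\end{assumption}

We write
\[
\delta=\gamma+\phi(0),\qquad\lambda=\beta-\delta,\qquad R_0=\beta/\delta,\qquad a=1-\theta\bar L,\qquad u_t=(1-\theta L_t)^2\in[a^2,1].
\]
If $si=0$ the lockdown has no effect and $L=0$ is optimal. We therefore concentrate on $\rT_+=\{x\in\rT\colon si>0\}$. A trajectory that starts in $\rT_+$ lies in $\iT$ for all $t>0$.

For $\bp=(p,q)\in\R^2$, let $\HCV(x,\bp,l)=\bp\cdot\bb(x,l)+f(x,l)$ and $H=\min_{l\in[0,\bar L]}\HCV$. The HJB equation is $\rho V=H(x,\dD V)$. For $x\in\rT_+$ the minimizer $\Lambda(x,\bp)$ is unique \cite[Proposition~4.1]{CGLZ}, and is given by
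\begin{equation}\label{eq:Lambda}
\frac1{1-\theta\Lambda(x,\bp)}=\min\Bigl\{\frac1a,\ \max\Bigl\{1,\ \frac{2\theta\beta si(q-p)}{w(s+i)}\Bigr\}\Bigr\}.
\end{equation}
In particular $\Lambda$ is locally Lipschitz. From \cite[Propositions~3.2--3.4]{CGLZ} we also take the continuity of $V$ on $\rT$ and the Dynamic Programming Principle:
\begin{equation}\label{eq:dpp}
V(x)\le\int_0^T\de^{-\rho t}f(X_t,L_t)\ud t+\de^{-\rho T}V(X_T),
\end{equation}
with equality for all $T$ if and only if $L$ is optimal. Thus tails and concatenations of optimal strategies are optimal.

\subsection{Preliminary results}
The letter $C$ denotes positive constants which, unless we say otherwise, depend only on the parameters. Since $(S+I)'\le-\gamma I$ and $\phi(I)\ge\phi(0)-M_\phi I$, every trajectory satisfies
\begin{equation}\label{eq:basic}
\int_0^\infty I_t\ud t\le\frac1\gamma,\qquad I_t\to0,\qquad S_t\ge s\de^{-\beta/\gamma},\qquad i\de^{-2\gamma t}\le I_t\le Ci\de^{\lambda t}.
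\end{equation}

\begin{lemma}\label{lem:sens}
Let $X,\widetilde X$ be trajectories with the same strategy, starting from $(s,i)$ and $(\tilde s,\tilde\imath)$, where $0<i,\tilde\imath\le\eta\le1$. Put $\kappa=\max\{\lambda,\rho/2\}$ and $T=\kappa^{-1}\log(1/\eta)$. Then
\[
|S_t-\widetilde S_t|+|\log(I_t/\widetilde I_t)|\le C\bigl(\eta^{-1/2}|s-\tilde s|+|\log(i/\tilde\imath)|\bigr)\de^{\rho(t-T)^+/2}.
\]
In particular, taking $\eta=1$,
\begin{equation}\label{eq:sens}
|X_t-\widetilde X_t|\le C\bigl(|s-\tilde s|+|\log(i/\tilde\imath)|\bigr)\de^{\rho t/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A=|S-\widetilde S|$, $B=|\log(I/\widetilde I)|$ and $\bar I=\max\{I,\widetilde I\}$. Then $|I-\widetilde I|\le\bar IB$ and, almost everywhere,
\begin{equation}\label{eq:AB}
A'\le\beta\bar IB,\qquad B'\le\beta A+M_\phi\bar IB.
\end{equation}
The weight $\epsilon_t=\frac\rho{2\beta}\de^{-\kappa(T-t)^+/2}$ is nondecreasing, so $Z=A/\epsilon+B$ satisfies
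\[
Z'\le\bigl[\beta\epsilon+(\beta/\epsilon+M_\phi)\bar I\,\bigr]Z.
\]
By~\eqref{eq:basic}, $\bar I_t\le C\de^{-\kappa(T-t)}$ on $[0,T]$ and $\int_0^\infty\bar I\le2/\gamma$. Hence the integral of the bracket over $[0,t]$ is at most $C+\rho(t-T)^+/2$. Gronwall's lemma gives the claim.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $x\in\iT$, $L\in\rL$ and $T\in(0,\infty]$. Suppose that $L$ is constant on $[0,T)$, or that $\phi\in C^1$. Then $X_t$, for finite $t\le T$, and $\int_0^T\de^{-\rho t}f(X_t,L_t)\ud t$ are differentiable at $x$ as functions of the initial state. The derivative of $X_t$ is invertible.
\end{lemma}

\begin{proof}
We claim that $\phi$ is differentiable at $I_t$ for almost every $t<T$. Only the case of constant $L$ needs proof. Then $I$ is $C^1$, and $I'=I\,[\beta uS-\gamma-\phi(I)]$. If $I'_{t_0}=0$, then $\phi(I_t)-\phi(I_{t_0})=o(t-t_0)$, so the bracket has derivative $\beta uS'_{t_0}<0$ at $t_0$. Thus the zeros of $I'$ are isolated. Elsewhere $t\mapsto I_t$ is a local diffeomorphism, and the claim follows because $\phi$ is differentiable almost everywhere.

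Let $Y'=\dD_x\bb(X,L)Y$, $Y_0=\mathrm{Id}$, and let $\widetilde X$ start from $\tilde x$. The error made by linearizing $\bb(\widetilde X_t,L_t)$ at $X_t$ is $O(|\tilde x-x|)$ locally uniformly in $t$, and $o(|\tilde x-x|)$ for almost every $t$. By dominated convergence and Gronwall's lemma, the derivative of $X_t$ is the invertible matrix $Y_t$. By~\eqref{eq:sens} and dominated convergence, the cost has gradient
\begin{equation}\label{eq:gradJ}
\int_0^T\de^{-\rho t}\,Y_t^\top\dD_xf(X_t,L_t)\ud t.\qedhere
\end{equation}
\end{proof}

\section{Properties of the value function and existence of optimal strategies}\label{sec:V}
\subsection{The modulus of continuity}
Set $\omega(0)=0$ and, for $0<y\le1$,
\[
\omega(y)=\begin{cases}y&\text{if }\rho>\lambda,\\ y\,(1+\log(1/y))&\text{if }\rho=\lambda,\\ y^{\rho/\lambda}&\text{if }\rho<\lambda.\end{cases}
\]

\begin{theorem}\label{th:modulus}
For all $(s,i),(\tilde s,\tilde\imath)\in\rT$,
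\[
|V(s,i)-V(\tilde s,\tilde\imath)|\le C\bigl(|s-\tilde s|+\omega(|i-\tilde\imath|)\bigr).
\]
Conversely, $V(1-i,i)-V(1-i,0)\ge\omega(i)/C$ for $0<i\le1/2$. Hence $V$ is Lipschitz on $\rT$ if and only if $\rho>\beta-\gamma-\phi(0)$. For every $\rho>0$ it is Lipschitz on compact subsets of $\rT\cap\{i>0\}$.
\end{theorem}

\begin{proof}
The function $f$ is Lipschitz in $x$. So~\eqref{eq:sens} gives the last assertion and the Lipschitz bound in $s$.

Apply Lemma~\ref{lem:sens} with $s=\tilde s$ and $0<i<\tilde\imath=\eta$. By~\eqref{eq:AB}, $A_t\le\beta\int_0^t\bar IB$. The two costs therefore differ by at most
\[
C\int_0^\infty\de^{-\rho t}\bar I_tB_t\ud t\le C\log\frac{\tilde\imath}i\,\Bigl(\eta\int_0^T\de^{(\kappa-\rho)t}\ud t+\de^{-\rho T}\Bigr)\le C\omega(\tilde\imath)\log\frac{\tilde\imath}i.
\]
Thus $|\partial_iV(s,i)|\le C\omega(i)/i$ for almost every $i$. The function $\omega(i)/i$ is nonincreasing, and its integral over $(0,y)$ is at most $C\omega(y)$. This gives the bound in $i$. Both bounds extend to $i=0$ by continuity, and we combine them by passing through $(\min\{s,\tilde s\},\min\{i,\tilde\imath\})$.

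For the converse, note that $V(1-i,0)=0$ and start from $(1-i,i)$. By~\eqref{eq:basic} deaths cost at least $i/C$, which settles the case $\rho>\lambda$. Let $\rho\le\lambda$ and $T=\lambda^{-1}\log(1/i)$. We have $1-S_t\le i+\beta\int_0^tI\le Ci\de^{\lambda t}$, so $\int_0^T(1-S)\le C$. Moreover
\[
(\log I)'\ge\lambda-\beta(1-S)-M_\phi I-2\theta\beta L.
\]
Fix $\tau\le T$. If $\int_0^\tau L\le1$, then $I_t\ge i\de^{\lambda t}/C$ on $[0,\tau]$. Otherwise the lockdown costs at least $\de^{-\rho\tau}/C$, because $S$ is bounded below. Hence
\[
V(1-i,i)\ge\frac1C\min\Bigl\{i\int_0^\tau\de^{(\lambda-\rho)t}\ud t,\ \de^{-\rho\tau}\Bigr\}.
\]
Choose $\tau=T$ if $\rho<\lambda$, and $\tau=T/2$ if $\rho=\lambda$.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem~4.8]{CGLZ} is $\rho>2(\beta+\gamma+M_\phi)$, and it serves to make $V$ globally Lipschitz. This property is false for realistic parameters. If $\lambda$ is $0.1$ per day and $\rho$ is $0.7$ per year, the best H\"older exponent is about $0.02$.
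\end{remark}

\subsection{Existence}
\begin{proposition}\label{prop:exist}
Every $x\in\rT$ admits an optimal strategy.
\end{proposition}

\begin{proof}
In the variable $u$ the dynamics is affine, and the running cost is convex because $l=(1-\sqrt u)/\theta$. Take a minimizing sequence. Along a subsequence, $u^n\to u$ weakly$^*$ in $L^\infty$, with $u$ valued in $[a^2,1]$, and the trajectories converge locally uniformly. Their limit $X$ is the trajectory of $u$. Replacing $X^n$ by $X$ changes the cost by $o(1)$. With $X$ frozen, the cost is convex and continuous in $u\in L^2(\de^{-\rho t}\ud t;[a^2,1])$, hence weakly lower semicontinuous. So $u$ is optimal.
\end{proof}

\section{Optimality conditions}\label{sec:opt}
For $x\in\iT$ and $\bh\in\R^2$, let $\partial^+V(x;\bh)$ and $\partial^-V(x;\bh)$ be the upper and lower limits of $[V(x+\epsilon\bh)-V(x)]/\epsilon$ as $\epsilon\downarrow0$. Since $V$ is locally Lipschitz, its super- and subdifferential are
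\[
\dD^+V(x)=\{\bp\colon\partial^+V(x;\bh)\le\bp\cdot\bh\ \ \forall\bh\},\qquad\dD^-V(x)=\{\bp\colon\partial^-V(x;\bh)\ge\bp\cdot\bh\ \ \forall\bh\}.
\]
They are locally bounded. If both are nonempty, then $V$ is differentiable at $x$ and both equal $\{\dD V(x)\}$.

We record three consequences of~\eqref{eq:dpp} and of local Lipschitz continuity. Using a constant strategy $l$ from $x+\epsilon\bh$ for a time $\epsilon\tau$, we get
\begin{equation}\label{eq:D1}
\partial^\pm V(x;\bh+\tau\bb(x,l))\ge\partial^\pm V(x;\bh)+\tau[\rho V(x)-f(x,l)],\qquad\tau\ge0.
\end{equation}
Now let $L$ be optimal at $x\in\rT_+$. Differentiating the equality in~\eqref{eq:dpp} at a Lebesgue point $t>0$ of $L$, we get
\begin{equation}\label{eq:D2}
\partial^\pm V(X_t;\tau\bb(X_t,L_t))=\tau[\rho V(X_t)-f(X_t,L_t)],\qquad\tau\in\R.
\end{equation}
Finally, let $0\le t\le t'\le T$ with $X_t\in\iT$, and use $L$ on $[t,t']$ from $X_t+\epsilon\bh$. The change in the running cost, and the distance of the endpoint from $X_{t'}+\epsilon\bh$, are $O((t'-t)\epsilon|\bh|)$. Hence
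\begin{equation}\label{eq:D3}
\partial^\pm V(X_t;\bh)\le\partial^\pm V(X_{t'};\bh)+C(t'-t)|\bh|.
\end{equation}
In this section $C$ may depend on $T$ and on a compact subset of $\rT_+$ containing $x$.

\subsection{Regularity of optimal strategies}
Put
\[
\be=(-1,1),\qquad K(x,l)=\frac{w(s+i)}{2\theta\beta si(1-\theta l)}.
\]
The components of $\bb(x,l)$ have a negative sum on $\rT_+$, so $\bb(x,l)$ and $\be$ form a basis of $\R^2$.

\begin{lemma}\label{lem:dini}
Let $t>0$ be a Lebesgue point of a strategy $L$ that is optimal at a point of $\rT_+$. Write $y=X_t$ and $l=L_t$, and define $\bp$ by
\[
\bp\cdot\be=K(y,l),\qquad\HCV(y,\bp,l)=\rho V(y).
\]
Let $\bh=h_1\bb(y,l)+h_2\be$. If $h_2\ge0$ and $l<\bar L$, or if $h_2\le0$ and $l>0$, then
\[
\partial^+V(y;\bh)\le\bp\cdot\bh,\qquad\partial^-V(y;-\bh)\ge-\bp\cdot\bh.
\]
In particular, $V$ is differentiable at $y$ if $0<l<\bar L$.
\end{lemma}

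\begin{proof}
The difference $\bb(y,l')-\bb(y,l)$ equals $\beta S_tI_t[(1-\theta l')^2-(1-\theta l)^2]\be$. So for large $\tau$ there is $l'\in[0,\bar L]$ with $l'-l=O(1/\tau)$ and
\[
\bh+\tau\bb(y,l')=(h_1+\tau)\bb(y,l).
\]
The condition $\bp\cdot\be=K(y,l)$ says that $l$ is a critical point of the quadratic $\HCV(y,\bp,\cdot)$. Thus $\HCV(y,\bp,l')=\rho V(y)+O(\tau^{-2})$.

Set $d^\pm(\bk)=\partial^\pm V(y;\bk)-\bp\cdot\bk$. By~\eqref{eq:D2}, $d^\pm$ vanishes on the line $\R\,\bb(y,l)$. By~\eqref{eq:D1}, uniformly in $\bk$,
\[
d^\pm(\bk+\tau\bb(y,l'))\ge d^\pm(\bk)-O(1/\tau).
\]
Take $\bk=\bh$ for $d^+$ and $\bk=-\bh-\tau\bb(y,l')$ for $d^-$, and let $\tau\to\infty$.
\end{proof}

\begin{proposition}\label{prop:lip}
Every strategy that is optimal at $x\in\rT_+$ has a version that is Lipschitz on each $[0,T]$, with a constant that is uniform for $x$ in compact subsets of $\rT_+$. If $x_n\to x\in\rT_+$ and $L^n$ is optimal at $x_n$, then a subsequence of these versions converges locally uniformly to a strategy that is optimal at $x$.
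\end{proposition}

\begin{proof}
Let $0<t<t'\le T$ be Lebesgue points, and write $K_t=K(X_t,L_t)$. If $L_t>L_{t'}$, then $L_t>0$ and $L_{t'}<\bar L$. Lemma~\ref{lem:dini} and~\eqref{eq:D3} give
\[
K_t\le\partial^-V(X_t;\be)\le\partial^+V(X_{t'};\be)+C(t'-t)\le K_{t'}+C(t'-t).
\]
If $L_t<L_{t'}$, the same argument with $-\be$ gives $K_{t'}\le K_t+C(t'-t)$. Now $K(X_t,l)$ is Lipschitz in $t\in[0,T]$, and its derivative in $l$ has a positive lower bound. In both cases, therefore, $|L_t-L_{t'}|\le C(t'-t)$. The last assertion follows from the Arzel\`a--Ascoli theorem and the continuity of $V$.
\end{proof}

From now on optimal strategies are taken continuous. Propositions~\ref{prop:exist} and~\ref{prop:lip} show that
\[
\hat L(x)=\min\{L_0\colon L\text{ is optimal at }x\},\qquad x\in\rT_+,
\]
is well defined and lower semicontinuous.

\subsection{Necessary and sufficient conditions}
\begin{theorem}\label{th:optimal}
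Let Assumption~\ref{as:phi} hold, and let $\rho>0$ and $x\in\rT_+$ be arbitrary.
\begin{enumerate}[label=$(\roman*)$]
\item If $x\in\iT$ and $L$ is optimal at $x$, there is $\bp\in\dD^+V(x)$ with $\rho V(x)=H(x,\bp)$ and $L_0=\Lambda(x,\bp)$. In particular $\dD^+V$ is nonempty throughout $\iT$.
\item For $L\in\rL$ the following are equivalent:
\begin{enumerate}[label=$(\alph*)$]
\item $L$ is optimal at $x$;
\item for a.e.\ $t>0$, $L_t=\Lambda(X_t,\bp)$ for all $\bp\in\dD^+V(X_t)\cup\dD^-V(X_t)$;
\item for a.e.\ $t>0$, $L_t=\hat L(X_t)$;
\item for a.e.\ $t>0$, $\frac{\mathrm d}{\mathrm dt}V(X_t)+f(X_t,L_t)=\rho V(X_t)$.
\end{enumerate}
Such strategies exist. They are locally Lipschitz and satisfy $(b)$--$(d)$ for every $t>0$.
\item If $L$ is optimal, then $V$ is differentiable at $X_t$ for every $t>\inf\{\tau\colon0<L_\tau<\bar L\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1--3, $L$ is optimal and $\mathcal I=\{t>0\colon0<L_t<\bar L\}$. By Lemma~\ref{lem:dini}, $V$ is differentiable at $X_t$ for $t\in\mathcal I$.

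\emph{Step 1: $\dD^+V(X_t)\neq\emptyset$ for $t>0$.} Let $t'=\inf(\mathcal I\cap[t,\infty))$. By continuity, $L$ is constant on $[t,t')$. If $t'=\infty$, then $J(L_{t+\cdot},\cdot)$ touches $V$ from above at $X_t$, and is differentiable there by Lemma~\ref{lem:diff}.

If $t'<\infty$, take $t_j\in\mathcal I$ with $t_j\ge t'$ and $t_j\to t'$. By~\eqref{eq:D3}, any cluster point of $\dD V(X_{t_j})$ lies in $\dD^+V(X_{t'})$. Let $\Phi(y)$ and $c(y)$ be the endpoint and the discounted cost obtained by using $L$ on $[t,t']$ from $y$. Then
\begin{equation}\label{eq:touch}
V(y)\le c(y)+\de^{-\rho(t'-t)}V(\Phi(y)),\qquad\text{with equality at }y=X_t.
\end{equation}
By Lemma~\ref{lem:diff}, $\Phi$ and $c$ are differentiable at $X_t$. So the right-hand side has a supergradient at $X_t$, and hence so does $V$.

\emph{Step 2: proof of $(iii)$.} Let $t'>\inf\mathcal I$ and $t=\sup(\mathcal I\cap(0,t'])$. Approaching $t$ from the left within $\mathcal I$ and using~\eqref{eq:D3}, we find $\dD^-V(X_t)\ne\emptyset$. Again $L$ is constant on $[t,t']$. The map $\Phi$ is a bi-Lipschitz homeomorphism between neighbourhoods of $X_t$ and $X_{t'}$, with an invertible derivative at $X_t$. Composing~\eqref{eq:touch} with $\Phi^{-1}$ gives $\dD^-V(X_{t'})\ne\emptyset$. By Step~1, $V$ is differentiable at $X_{t'}$.

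\emph{Step 3: proof of $(a)\Rightarrow(b)$ and of $(i)$.} Let $t>0$ and $\bp\in\dD^+V(X_t)$. Formula~\eqref{eq:D2} with $\tau=\pm1$, and~\eqref{eq:D1} with $\bh=0$, give
\[
\HCV(X_t,\bp,L_t)=\rho V(X_t)\le\HCV(X_t,\bp,l),\qquad l\in[0,\bar L].
\]
Therefore
\begin{equation}\label{eq:min}
L_t=\Lambda(X_t,\bp),\qquad\rho V(X_t)=H(X_t,\bp).
\end{equation}
Step~1 implies $\dD^-V(X_t)\subset\dD^+V(X_t)$, so $(b)$ holds for every $t>0$. If $x\in\iT$, take a cluster point of such vectors $\bp$ as $t\downarrow0$. It lies in $\dD^+V(x)$ by~\eqref{eq:D3}, and~\eqref{eq:min} passes to the limit. This proves $(i)$.

\emph{Step 4: the other implications.} By $(i)$, each $y\in\iT$ has a supergradient $\bp(y)$ such that
\[
\hat L(y)=\Lambda(y,\bp(y)),\qquad\HCV(y,\bp(y),\hat L(y))=\rho V(y).
\]
So the condition in $(b)$ implies the one in $(c)$ at each time. For any strategy, $t\mapsto V(X_t)$ is locally Lipschitz by Theorem~\ref{th:modulus}. At almost every $t$ it is differentiable and $X_t'=\bb(X_t,L_t)$. Comparing left and right difference quotients shows that its derivative is then $\bp(X_t)\cdot\bb(X_t,L_t)$. Hence $(c)$ implies $(d)$. Multiplying $(d)$ by $\de^{-\rho t}$ and integrating gives $(a)$, since $V$ is bounded. The remaining assertions follow from Propositions~\ref{prop:exist} and~\ref{prop:lip} and from~\eqref{eq:dpp}.
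\end{proof}

\begin{remark}
The closed-loop equation $X'=\bb(X,\hat L(X))$ thus has a solution from every point of $\rT_+$, and its solutions are exactly the optimal trajectories. By $(iii)$, once a partial lockdown has been in force the rule~\eqref{eq:Lambda} holds with $\bp=\dD V(X_t)$. From that time on, the reading of this rule in terms of marginal costs, given in \cite[Section~4.2]{CGLZ} under a differentiability assumption, is valid without that assumption.
\end{remark}

\section{Differentiability of the value function}\label{sec:diff}
In this section $\phi\in C^{1,1}$. This covers constant and affine mortality rates.

\subsection{Differentiability and uniqueness}
Let $L$ be optimal at $x\in\iT$, and define the costate $\bp_t=\dD_xJ(L_{t+\cdot},X_t)$. It belongs to $\dD^+V(X_t)$. By~\eqref{eq:gradJ}, \eqref{eq:min} and continuity at $t=0$, we have for all $t\ge0$
\begin{equation}\label{eq:adjoint}
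\bp_t'=\rho\bp_t-\dD_x\HCV(X_t,\bp_t,L_t),\qquad L_t=\Lambda(X_t,\bp_t),\qquad\rho V(X_t)=H(X_t,\bp_t).
\end{equation}

\begin{proposition}\label{prop:unique}
The optimal strategy at $x\in\iT$ is unique if and only if $V$ is differentiable at $x$. This holds for almost every $x$. On any open set where it holds, $V$ is $C^1$.
\end{proposition}

\begin{proof}
By~\eqref{eq:adjoint}, $(X,\bp)$ solves a locally Lipschitz differential equation. If $V$ is differentiable at $x$, then $\bp_0=\dD V(x)$, and this determines $L$.

Conversely, let $L$ be the only optimal strategy at $x$. Let $x_n\to x$, and let $L^n$ be optimal at $x_n$. Then $L^n\to L$ locally uniformly, by Proposition~\ref{prop:lip}. By~\eqref{eq:gradJ} and~\eqref{eq:sens}, $\dD_xJ$ is jointly continuous for this convergence. Hence
\[
V(x_n)-V(x)\ge J(L^n,x_n)-J(L^n,x)=\bp_0\cdot(x_n-x)+o(|x_n-x|).
\]
So $\bp_0\in\dD^-V(x)$, and $V$ is differentiable at $x$. The same joint continuity gives the last assertion. The second follows from Rademacher's theorem.
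\end{proof}

In the remaining proofs we multiply $S$ and $I$ by $R_0$, time by $\delta$, and the cost by $2\theta\beta/w$, keeping the same letters. We use $u$ as the control and put $N=S+I$. The state space becomes $\{S,I\ge0,\ N\le R_0\}$, and the problem becomes
\begin{equation}\label{eq:scaled}
S'=-uSI,\qquad I'=uSI-k(I),\qquad J=\int_0^\infty\de^{-\varrho t}\bigl[N\ell(u)+\Gamma g(I)\bigr]\ud t,
\end{equation}
where $\ell(u)=2(1-\sqrt u)$, $\varrho=\rho/\delta$, and
\[
k(I)=I\,\frac{\gamma+\phi(I/R_0)}\delta,\qquad g(I)=I\,\frac{\phi(I/R_0)}{\phi(0)},\qquad\Gamma=2\theta\phi(0)\Bigl(\frac1r+\frac\chi w\Bigr)\ge\frac{2\theta\phi(0)}\rho.
\]
With $\bp_t=(p_t,q_t)$, the rule~\eqref{eq:Lambda} reads
\[
u=\hat u(P),\qquad P=\frac{SI(q-p)}N,\qquad\hat u(P)=\bigl(\min\{1/a,\max\{1,P\}\}\bigr)^{-2}.
\]

\subsection{Existence of singularities}
\begin{theorem}\label{th:sing}
Fix $\gamma$, $\theta$, $\bar L$ and $\phi\in C^{1,1}$.
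\begin{enumerate}[label=$(\roman*)$]
\item Let $\phi$ be constant and $R_0>1/2$. There is $\rho_0>0$ such that, for all economic parameters with $r+\nu<\rho_0$, some $x^*\in\iT$ admits two optimal strategies with $L_0\ne\widetilde L_0$.
\item For general $\phi$ there are $\rho_0,\beta_0>0$ such that the same holds whenever $r+\nu<\rho_0$ and $\beta>\beta_0$.
\end{enumerate}
\end{theorem}

The idea is to look at states where the infected far outnumber the susceptibles. A susceptible then escapes infection with probability close to $\de^{-Nu}$. This is convex in $u$, so the lockdown has increasing returns.

\begin{proof}
Fix any $\bar N\in(1/2,R_0)$ in case $(i)$, and $\bar N=2$ in case $(ii)$. For $y\in[1,\de^{\bar N}/a]$ put
\[
x_y=\Bigl(\frac y\Gamma,\ \bar N-\frac y\Gamma\Bigr),\qquad F_y(v)=\bar N\ell(v)+y(1-\de^{-\bar Nv}),\quad v\in[a^2,1].
\]
Below, $o(1)$ refers to $\rho\to0$, together with $\beta\to\infty$ in case $(ii)$. It is uniform in $y$, in the control and in the remaining parameters. In this limit $\varrho\to0$ and $\Gamma\to\infty$, while $k(I)/I$, $g(I)/I$, $k'$ and $g'$ tend to $1$ uniformly on $(0,\bar N]$. Every trajectory from $x_y$ satisfies
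\begin{equation}\label{eq:small}
\Gamma S_t\le y,\qquad I'_t/I_t=-1+o(1),\qquad\int_0^\infty I_t\ud t=\bar N+o(1).
\end{equation}
Let $\bar u=\int_0^\infty uI\big/\int_0^\infty I$.

\emph{Step 1: an optimal control satisfies $F_y(\bar u)\le\min F_y+o(1)$.} The function $V^0(I)=V(0,I)$ is the cost of the uncontrolled equation $I'=-k(I)$. It is $C^1$ for $I>0$, solves $\varrho V^0+k\,(V^0)'=\Gamma g$, and is at most $(1+o(1))\Gamma I$ on $(0,\bar N]$. Hence $(V^0)'=\Gamma(1+o(1))$ there. Integrating the derivative of $\de^{-\varrho t}V^0(I_t)$ gives, for every control,
\[
J-V^0(I_0)=\int_0^\infty\de^{-\varrho t}N\ell(u)\ud t+\int_0^\infty\de^{-\varrho t}(V^0)'(I)\,uSI\ud t.
\]
By~\eqref{eq:small}, the second integral equals
\[
\Gamma(S_0-S_\infty)+o(1)=y(1-\de^{-\bar N\bar u})+o(1).
\]
The first is at least $\bar N\ell(\bar u)+o(1)$, by $N\ge I$, \eqref{eq:small} and Jensen's inequality. So $J-V^0(I_0)\ge F_y(\bar u)+o(1)$.

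On the other hand, take $u=v$ on $[0,\sqrt\Gamma]$ and $u=1$ afterwards. Then $\bar u=v+o(1)$ and $\int S\ell(u)\le2y/\sqrt\Gamma$. So $J-V^0(I_0)=F_y(v)+o(1)$. The claim follows.

\emph{Step 2: an optimal control satisfies $\bar u=u_0+o(1)$.} Let $\Pi=S(q-p)$. Equations~\eqref{eq:adjoint} give
\[
\Pi'=(\varrho-uS)\Pi+S\bigl(k'(I)q-\Gamma g'(I)\bigr),\qquad k(I)q=N\ell(u)+uI\Pi+\Gamma g(I)-\varrho V.
\]
Substitute the second identity in the first. On a bounded time interval $I$ is bounded away from $0$. Also $\Gamma S\le y$, $k'g/k-g'=o(1)$, and $0\le V\le2\Gamma\bar N$ by comparison with $u=1$. We obtain $|\Pi'|\le o(1)(1+|\Pi|)$.

Since $P=\Pi I/N$ and $I/N=1+o(1)$, it follows that $|P_t-P_0|\le o(1)(1+|P_0|)$ on bounded intervals. The map $\hat u$ is Lipschitz, and constant on each side of $[1,1/a]$. So $u_t-u_0=o(1)$ on bounded intervals. As $I$ decays exponentially, the claim follows.

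\emph{Step 3: conclusion.} Fix $v^*$ with $\max\{a^2,1/(2\bar N)\}<v^*<1$, which is possible because $\bar N>1/2$. We have $F_y'(v)=\bar N(y\de^{-\bar Nv}-v^{-1/2})$. If $F'_y(v^*)=0$, then
\[
F_y''(v^*)=\frac{\bar N}{\sqrt{v^*}}\Bigl(\frac1{2v^*}-\bar N\Bigr)<0.
\]
Thus $v^*$ never minimizes $F_y$. By compactness, $F_y(v^*)-\min F_y$ has a positive lower bound. Moreover $F_y$ is strictly decreasing for $y=1$, and strictly increasing for $y=\de^{\bar N}/a$.

Fix parameters far enough along the limit. By Steps 1 and~2, every optimal control at $x_y$ has $u_0\ne v^*$, with $u_0>v^*$ if $y=1$ and $u_0<v^*$ if $y=\de^{\bar N}/a$. Consider the set of $y$ for which some optimal control has $u_0\ge v^*$, and the set for which some optimal control has $u_0\le v^*$. They are nonempty, they cover $[1,\de^{\bar N}/a]$, and they are closed by Proposition~\ref{prop:lip}. Hence they have a common point $y$, and we take $x^*=x_y$.
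\end{proof}

\begin{corollary}\label{cor:sing}
In the situation of Theorem~\ref{th:sing}:
\begin{enumerate}[label=$(\roman*)$]
\item $V$ is not differentiable at $x^*$;
\item $\rho V(x^*)<H(x^*,\bp)$ for some $\bp\in\dD^+V(x^*)$, so the bilateral supersolution property of \cite[Theorem~4.7]{CGLZ} has no counterpart for subsolutions;
\item no continuous feedback on $\iT$ generates an optimal strategy from every point.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:optimal}$(i)$ gives supergradients $\bp,\tilde\bp$ at $x^*$ that satisfy the HJB equation and have different minimizers. This proves $(i)$. The function $\HCV$ is affine in the costate, and no $l$ minimizes it for both $\bp$ and $\tilde\bp$. So $(ii)$ holds at $(\bp+\tilde\bp)/2$.

The value at any point of a feedback as in $(iii)$ is the initial value of an optimal strategy. By Theorem~\ref{th:optimal}$(i)$--$(ii)$, it equals $L_t$ at $X_t$ and $\widetilde L_t$ at $\widetilde X_t$ for all $t>0$. Letting $t\downarrow0$ gives $L_0=\widetilde L_0$, a contradiction.
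\end{proof}

The point $x^*$ describes a late stage of an epidemic. For large $\beta$, non-uniqueness also occurs at the onset.

\begin{corollary}\label{cor:onset}
In Theorem~\ref{th:sing}$(ii)$ one can choose $\rho_0$ so that the following holds. Fix economic parameters with $r+\nu<\rho_0$. For all sufficiently large $\beta$ and every $i\in(0,1/R_0)$, there is $s\in(1/R_0,1-i)$ such that the optimal strategy at $(s,i)$ is not unique.
\end{corollary}

\begin{proof}
In the variables~\eqref{eq:scaled}, $x^*=(S^*,2-S^*)$ with $1/\Gamma\le S^*<1$, if $\rho_0$ is small. Note that $\Gamma$ does not depend on $\beta$.

Every optimal trajectory from an interior point has $S_\infty\le1$. Indeed $I_t\to0$, so $V(X_t)\to0$, and therefore $\int_t^{t+1}\ell(u)\to0$. It follows that $\log(I_{t+1}/I_t)\to S_\infty-1$, and this limit cannot be positive.

Fix $I_0\in(0,1)$, and suppose that the optimal control is unique at each point of the segment $\{(S_0,I_0)\colon2\le S_0+I_0\le R_0/2\}$. Each of these trajectories meets the line $N=2$ once, transversally. By Proposition~\ref{prop:lip}, the value of $S$ at the crossing is continuous in $S_0$. At one end of the segment it is $2-I_0>S^*$. Since $\mathrm d\log S/\mathrm dN=uI/k(I)\ge a^2/2$, at the other end it is at most $R_0\exp(-a^2(R_0-4)/4)$. This is less than $1/\Gamma$ for large $\beta$. So one of the trajectories passes through $x^*$, where it can be continued optimally in two ways. This is a contradiction.
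\end{proof}

\begin{remark}
If $\phi$ is constant, then $\beta$ enters~\eqref{eq:scaled} only through the size of the state space. We may then lower $R_0$ to the value of $S_0+I_0$ at the point just found. So there are arbitrarily small $i>0$ for which, with a suitable $\beta$, the optimal strategy at $(1-i,i)$ is not unique.
\end{remark}

\subsection{Sharpness of the threshold}
\begin{theorem}\label{th:smooth}
Let $\phi$ be constant. For all values of the parameters, the optimal strategy is unique, and $V$ is a $C^1$ solution of the HJB equation, on
\[
\{(s,i)\in\iT\colon R_0(s+i)<1/2\}.
\]
Consequently, for given $\beta,\gamma,\phi,\theta,\bar L$, the function $V$ is differentiable on $\iT$ for all economic parameters if and only if $R_0\le1/2$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and Theorem~\ref{th:sing}$(i)$. By Proposition~\ref{prop:unique} and~\eqref{eq:adjoint}, it suffices to prove uniqueness for~\eqref{eq:scaled} when $N<1/2$. Here $k(I)=g(I)=I$, so the problem does not involve $R_0$ and we may assume $R_0>1/2$.

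We use the coordinates $z=\log(I/S)$ and $N$, and write $\sigma=I/N=\de^z/(1+\de^z)$. Then
\[
z'=-m,\qquad N'=-I,\qquad\text{where }m=1-uN\ge1/2.
\]
The costates of $z$ and $N$ are $P$ and $Q=(1-\sigma)p+\sigma q$. The Hamiltonian is
\[
Nh(P)-P+I(\Gamma-Q),\qquad h(P)=\min_{v\in[a^2,1]}\{\ell(v)+vP\}.
\]
Note that $h'=\hat u$, $h(0)=0$ and $h(P)\le P$. We shall show that backward characteristics do not cross while $N\le1/2$.

\emph{Step 1: the end of the epidemic.} Two trajectories in $\{N\le1/2\}$ with the same control satisfy
\[
\bigl(|S-\widetilde S|+|I-\widetilde I|\bigr)'\le(2u\widetilde S-1)|I-\widetilde I|\le0.
\]
So $p$ and $q$ are uniformly bounded there, and $|P|\le C\sigma$. As $\sigma$ decreases in time, $u\equiv1$ is the only optimal control when $\sigma$ is small. Its cost is
\[
\sigma N\,\Theta(\sigma,N),\qquad\Theta=\Gamma\int_0^\infty\exp\Bigl(-(1+\varrho)t+\int_0^tS_\tau\ud\tau\Bigr)\ud t.
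\]
By the contraction just shown, the first derivatives of the uncontrolled flow are bounded. By variation of constants, its second derivatives grow at most linearly in $t$. Hence $\Theta\in C^2([0,1]\times[0,1/2])$. Also $\Theta(0,N)=\Gamma/(1+\varrho-N)$.

For small $\sigma$ we thus have
\[
V_z=\sigma(1-\sigma)N(\Theta+\sigma\Theta_\sigma),\quad NV_N-V=\sigma N^2\Theta_N,\quad V_{NN}=\sigma(2\Theta_N+N\Theta_{NN}).
\]
At $\sigma=0$ the functions $\Theta,\Theta_N,\Theta_{NN}$ are positive, and $\varrho N\Theta_N\le\Theta/2$. So we can fix $z_0$ such that $u\equiv1$ is the only optimal control for $z\le z_0+1$ and, at $z=z_0$ and for $0<N<1/2$,
\begin{equation}\label{eq:init}
(1+\varrho)V\ge\Gamma I,\qquad0<\varrho(NV_N-V)<V_z,\qquad V_{NN}>0.
\end{equation}

\emph{Step 2: backward characteristics.} We take $z$ as the independent variable. A dot denotes $m\,\mathrm d/\mathrm dz$, which is the derivative in reversed time. For $n\in(0,1/2)$ consider the system
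\begin{equation}\label{eq:char}
\dot N=I,\qquad\dot Q=h(P)+\sigma(\Gamma-Q)-\varrho Q,\qquad\dot U=mP+IQ,
\end{equation}
with $(N,Q,U)=(n,V_N(z_0,n),V(z_0,n))$ at $z_0$. Here $I=\sigma N$, $u=\hat u(P)$, and $P$ is defined by
\begin{equation}\label{eq:constraint}
P-Nh(P)=I(\Gamma-Q)-\varrho U.
\end{equation}
The left-hand side has derivative $m\ge1-N$ in $P$. So the system is locally Lipschitz for $N<1$, and it has linear growth while $N\le1/2$. The HJB equation gives $P=V_z$ at $z_0$. By~\eqref{eq:adjoint}, every optimal trajectory that starts with $z>z_0$ and $N<1/2$ solves~\eqref{eq:char}, with $U=V$, for some $n$.

In Steps 2--4 we work on an interval $[z_0,z]$ where $N\le1/2$. Put $G=NQ-U$. From~\eqref{eq:char}, \eqref{eq:constraint} and $\dot\sigma=m\sigma(1-\sigma)$ we compute
\begin{equation}\label{eq:derived}
\begin{gathered}
\dot I=I(1-uS),\qquad\dot U=N\ell(u)+\Gamma I-\varrho U,\qquad N\dot Q=P-\varrho G,\\
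\dot G=uNP-\varrho G,\qquad\dot P=(1-\sigma)\bigl(\varrho U+P-Nh(P)\bigr)-\varrho P.
\end{gathered}
\end{equation}
The function $Z=(1+\varrho)U-\Gamma I$ satisfies $\dot Z\ge-\varrho Z$, so it is nonnegative by~\eqref{eq:init}. In particular $U>0$. Then $\dot P>0$ wherever $P=0$, so $P>0$, and in turn $G>0$. By~\eqref{eq:constraint},
\[
NP\le P-Nh(P)=\Gamma I-(\varrho+\sigma)U-\sigma G\le(1-\sigma)U.
\]
It follows from~\eqref{eq:derived} that $\dot P-\varrho\dot G\ge-\varrho(P-\varrho G)$. With~\eqref{eq:init} we conclude that
\begin{equation}\label{eq:GP}
0<\varrho G<P.
\end{equation}

\emph{Step 3: a Riccati equation.} A subscript $n$ denotes the right derivative in $n$ at fixed $z$. The system is locally Lipschitz and directionally differentiable. So, by dominated convergence and Gronwall's lemma, these derivatives exist, are Lipschitz in $z$, and satisfy the differentiated equations almost everywhere. We have $u_n=-2\alpha uP_n/P$, with $\alpha=\alpha(z)\in\{0,1\}$.

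Let $E=U_n-QN_n$, which vanishes at $z_0$. Differentiating~\eqref{eq:constraint} gives
\[
mP_n=\dot QN_n-\dot NQ_n-\varrho E.
\]
Differentiating $\mathrm dU/\mathrm dz=P+Q\,\mathrm dN/\mathrm dz$ then gives $\dot E=-\varrho E$. Thus $E=0$ and $G_n=NQ_n$.

The function $\xi=N_n/N$ is positive at $z_0$. As long as it stays positive, define
\[
\mu=\frac{P_n}{P\xi},\qquad W=-\frac{G_n}\xi,\qquad\zeta=\frac{\sigma W}P.
\]
The formulas for $P_n$ and $u_n$ become
\begin{equation}\label{eq:mu}
m\mu=1-\frac{\varrho G}P+\zeta,\qquad m_n=-uN(1-2\alpha\mu)\xi.
\end{equation}
Differentiate $\mathrm d\log N/\mathrm dz=\sigma/m$ and $\mathrm dG/\mathrm dz=(uNP-\varrho G)/m$ in $n$. This gives
\begin{gather}
\frac{\dot\xi}\xi=-\frac{\sigma m_n}{m\xi}=\frac{uI}m(1-2\alpha\mu),\label{eq:xi}\\
\dot W=-\varrho W-uNP(1+\mu-2\alpha\mu)+\frac{m_n}{m\xi}\,(uNP-\varrho G+\sigma W).\notag
\end{gather}
By~\eqref{eq:mu}, the last bracket equals $mP(\mu-1)$. Hence $\dot W=-\varrho W+2uNP\mu(\alpha\mu-1)$. Using~\eqref{eq:derived} and $h(P)=\ell(u)+uP$, we arrive at
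\begin{equation}\label{eq:riccati}
\dot\zeta=\frac{S\ell(u)-(1-\sigma)\varrho U}P\,\zeta+2uI\mu(\alpha\mu-1).
\end{equation}

\emph{Step 4: a supersolution.} Where $\zeta\ge0$, \eqref{eq:GP} and~\eqref{eq:mu} give $0\le\mu\le(1+\zeta)/(1-N)$. Also $\ell(u)\le(1-u)P$, because $h(P)\le P$. So, where $\zeta\ge0$, \eqref{eq:riccati} implies
\begin{equation}\label{eq:sub}
\dot\zeta\le(1-u)S\zeta+uI\,\mathcal F(N,\zeta),\qquad\mathcal F(N,\zeta)=\frac{2(1+\zeta)(N+\zeta)}{(1-N)^2}.
\end{equation}
This inequality involves neither $\Gamma$ nor $\varrho$. Define
\[
\bar\zeta=\frac{N^2-n^2}{1-2N+n^2}\ge0.
\]
Then $1+\bar\zeta=(1-N)^2/(1-2N+n^2)$, and differentiation gives $\dot{\bar\zeta}=I\mathcal F(N,\bar\zeta)$. Since $\dot I\ge\dot N/2$, we have $N-n\le2I$. Together with $S\le1/2$, this yields
\[
S\bar\zeta\le\frac{2NI}{1-2N+n^2}\le I\mathcal F(N,\bar\zeta).
\]
Thus $\bar\zeta$ satisfies the reverse of~\eqref{eq:sub}. At $z_0$ we have $\zeta=-\sigma N^2V_{NN}/P<0=\bar\zeta$. Gronwall's lemma, applied on any interval where $\zeta>\bar\zeta$, shows that $\zeta\le\bar\zeta\le1/(4n^2)$.

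By~\eqref{eq:mu}, $\mu$ is bounded above. By~\eqref{eq:xi}, $\dot\xi/\xi$ is then bounded below, so $\xi$ cannot reach zero. We have proved that $N_n>0$ as long as $N\le1/2$.

\emph{Step 5: conclusion.} Suppose that two different optimal trajectories start from $(z_1,N_1)$, with $N_1<1/2$. By Step~1, $z_1>z_0$. They solve~\eqref{eq:char} with parameters $n_1<n_2$, and $N(z_1;n_1)=N(z_1;n_2)=N_1$.

Assume that all solutions with $n\in[n_1,n_2]$ exist and satisfy $N\le N_1$ up to some $z\in[z_0,z_1)$. This is true for $z=z_0$. Since $\mathrm dN/\mathrm dz\le1$ while $N\le1/2$, they exist and satisfy $N\le1/2$ up to $\min\{z_1,\,z+1/2-N_1\}$. On this longer interval $N$ is continuous in $n$ with a positive right derivative, hence strictly increasing in $n$. So $N\le N(\cdot\,;n_2)\le N_1$ there too. After finitely many such steps we reach $z_1$ and find $N(z_1;n_1)<N(z_1;n_2)$, a contradiction.
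\end{proof}

\begin{remark}
The constant $1/2$ in the description of the region is also optimal. The proof of Theorem~\ref{th:sing}$(i)$ places a singular point on any prescribed line $R_0(s+i)=\bar N$ with $1/2<\bar N<R_0$.
\end{remark}

\section{Conclusion}\label{sec:concl}
At every discount rate, Dynamic Programming characterizes the optimal lockdowns of this model by a feedback law, and these lockdowns never jump in time. They can jump as functions of the initial state. With constant mortality and a sufficiently patient planner, this happens for every disease with $R_0>1/2$, and so for every disease able to cause an outbreak.

Our results have limits. The constants $\rho_0$ and $\beta_0$ are not explicit, so we do not decide whether singularities occur for the particular calibration of~\cite{AAL}. The sharp threshold is proved only for constant mortality, and it concerns all discount rates at once. Its analogues for a fixed discount rate and for increasing mortality remain open.

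\end{document}
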